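# Easy Endpoints, Hard Paths: Autoguided Flow Maps Can Be Exponentially Harder Than Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model predicts where a teacher's trajectory ends, while a flow map predicts every intermediate point. Sabour, Fidler and Kreis distill autoguided teachers into flow maps, and they attribute their weaker one-step results to the second task being harder. We prove that, in the worst case, it is exponentially harder. For every guidance scale $\lambda>1$, every $\delta\in(0,1)$ and all large $d$, we construct a main and a weak model for Gaussian data on a subspace of $\mathbb R^d$ of constant codimension. Both are exact velocity fields of mixtures with polynomially many components. The autoguided teacher samples the data exactly, and its consistency function is linear. Yet approximating its flow map at intermediate noise levels, to a small constant error per coordinate, requires a Lipschitz constant of $\exp(d^{1-\delta})$. A ReLU network of depth $L$ and width $W$ needs $L\log(W+1)\ge d^{1-\delta}$. For the same two models, width $e^{O(d)}$ suffices, and at guidance scales in $[0,1]$ polynomial width suffices. The result concerns following the teacher's trajectories, not the quality of the final samples.

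## 1 Introduction

Few-step generators are often obtained by distilling the probability flow ODE of a teacher. Consistency models [2] learn the map from a noisy point to the end of its trajectory. Flow maps [3, 4] learn the map between any two noise levels. Align Your Flow (AYF) [1] scales flow maps to large image models and improves them by distilling a teacher sharpened with autoguidance [5].

This generality has a measurable cost. With an autoguided teacher and an equal parameter budget, AYF reports a one-step FID of 3.32 on ImageNet 512x512, against 2.90 for a consistency model. Its authors explain this by the greater difficulty of learning a flow map. They also suggest that more capacity may close the remaining gap to the teacher.

We ask how much capacity can be needed. If a teacher is small and its consistency function is simple, must its flow map have a student of moderate size? For autoguided teachers the answer is no. In our example autoguidance works perfectly: both models miss the data subspace, the weak one misses it by more, and the guided teacher lands on it exactly. On the way, however, its trajectories make a large excursion whose direction depends chaotically on the noise. A consistency model can ignore this excursion, but a flow map has to predict it.

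**Contributions.** *(i)* We prove an exponential separation between the flow map and the consistency function of one autoguided teacher, constructed for any given scale $\lambda>1$. *(ii)* The lower bound $\exp(d^{1-\delta})$ is unconditional and nearly matches the upper bound $e^{O(d)}$, although the teacher is nonlinear in only constantly many directions. *(iii)* An elementary companion bound shows that, for such teachers, $\lambda>1$ is necessary among nonnegative scales.

## 2 Background

**Flow Matching and Autoguidance.** Let $x_t=(1-t)x_0+tx_1$, with independent $x_0\sim\mu$ and $x_1\sim\mathcal N(0,I)$. The exact velocity of $\mu$ is
$$v_\mu(x,t)=\frac{x-D_\mu(x,t)}{t},\qquad D_\mu(x,t)=\mathbb E[x_0\mid x_t=x].$$
If $\mu$ is finitely supported, $D_\mu$ is a single softmax attention layer over its atoms. For a main distribution $\mu$ and a weak distribution $\nu$, the autoguided teacher has velocity $v=\lambda v_\mu+(1-\lambda)v_\nu$. AYF trains with $\lambda\in[1,3]$.

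**Flow Maps and Consistency Functions.** For $0<s\le t\le1$, the flow map $f(x,t,s)$ transports $x$ from time $t$ to time $s$ along $\mathrm dx/\mathrm dt=v(x,t)$. The consistency function is $f(x,t,0)=\lim_{s\to0}f(x,t,s)$.

**Students.** A map $g$ has *complexity at most $S$* if at least one of the following holds:

- $g$ is $S$-Lipschitz;
- the restriction of $g$ to every line is piecewise affine with at most $S$ pieces.

A ReLU network with $L$ hidden layers of width $W$ has complexity at most $(W+1)^L$, whatever its weights, because each layer cuts each piece at most $W$ times [7]. A composition of $L$ arbitrary $\ell$-Lipschitz blocks has complexity at most $\ell^L$. We allow a different student for every pair $(t,s)$.

## 3 The Cost of Distilling an Autoguided Teacher

Sec. 3.1 states the separation, Sec. 3.2 gives the upper bounds, and Sec. 3.3 outlines the construction.

### 3.1 A Trivial Consistency Function Can Hide a Hard Flow Map

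**Theorem 3.1** (Proof in Appendix). *Fix $\lambda>1$ and $\delta\in(0,1)$. There are constants $m$ and $C$ such that the following holds for all large $R$. There exist distributions $\mu,\nu$ on $\mathbb R^m$, each with at most $R^C$ atoms of norm at most $CR$, whose autoguided flow map satisfies:*

*(a) $f(x,t,0)=0$ for all $x\in\mathbb R^m$ and $t\in(0,1]$.*

*(b) For all $t\in[\frac12,1]$, all $s\in[\frac15,\frac14]$, and every $g$ of complexity at most $\exp(R^{2-\delta})$,*
$$\Pr_{x\sim\mathcal N(0,t^2I)}\Big[\,|g(x)-f(x,t,s)|\ge \frac{R}{2000}\Big]\ge\frac1{10}.$$

The natural scale for images with $d$ pixels is $R=\sqrt d$, the size of a constant change in every pixel.

**Corollary 3.2.** *Let $d$ be large, $R=\sqrt d$, and $\pi=\mathcal N(0,I_{d-m})$. Take the data to be $\pi\otimes\delta_0$, the main distribution $\pi\otimes\mu$, and the weak distribution $\pi\otimes\nu$. Then the autoguided consistency function is that of the data:*
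$$f\big((x',x''),t,0\big)=\Big(\frac{x'}{\sqrt{t^2+(1-t)^2}},\,0\Big).$$
*For $t\in[\frac12,1]$, $s\in[\frac15,\frac14]$ and noised data $x_t$, every $g$ of complexity at most $\exp(d^{1-\delta})$ has*
$$\frac1d\,\mathbb E|g(x_t)-f(x_t,t,s)|^2\ge\frac{1}{4\cdot10^{7}}.$$

*Proof.* The velocity of a product distribution acts separately on the two blocks. On the first block, the guided velocity is $v_\pi$, whose flow is the stated scaling. On the second block, $x_t''\sim\mathcal N(0,t^2I)$ is independent of $x_t'$. Condition on $x_t'$ and apply Theorem 3.1. ∎

Noised data are the inputs on which AYF trains, and at $t=1$ they are also the sampling inputs. Splitting the interval helps little. A deterministic sampler that reaches $s=\frac14$ in $k$ calls to a ReLU network needs $kL\log(W+1)\ge d^{1-\delta}$ to beat this error.

### 3.2 The Exponent Is Nearly Optimal, and Extrapolation Is Necessary

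**Proposition 3.3** (Proof in Appendix). *Let $\mu,\nu$ be supported in the ball of radius $R\ge1$ about the origin of $\mathbb R^m$. Let $0<s<t\le1$ and $\eta\in(0,1)$. A ReLU network with two hidden layers approximates $f(\cdot,t,s)$ to error $\eta$ in $L^2(\mathcal N(0,t^2I))$ with width at most*
$$\Big(\frac{2R}{s\eta}\Big)^{C(m)}\quad\text{if }0\le\lambda\le1,\qquad\qquad \Big(\frac{e^{R^2/s^2}}{\eta}\Big)^{C(m,\lambda)}\quad\text{if }\lambda>1.$$

In Corollary 3.2 the remaining coordinates evolve linearly, so width $e^{O(d)}$ suffices. Each of the two models on its own, and every interpolation between them, needs only polynomial width.

### 3.3 Building a Chaotic Teacher

In suitable coordinates, an exact velocity is the gradient of a convex function. Its flow can only increase distances, and volume then limits the total stretching. With $\lambda>1$ the potential is a difference of convex functions, so the flow can both stretch and fold. Our teacher has four parts.

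- A *register* in $\mathbb R^4$ holds an angle, which six consecutive gradient flows multiply by four.
- A *clock* makes the register repeat this step more than $R^{2-\delta}$ times. It is a train of planar wheels, each turning $n$ times faster than the one that drives it. Each part of the potential then has only about $n$ oscillations, where $n$ is a small power of $R$. This keeps the atoms within norm $O(R)$.
- A *readout* turns the sign of one register coordinate into a displacement of order $R$ and later switches off.
- A *padding coordinate* lets us choose the time dependence of each atom's posterior weight freely. Guidance drives this coordinate to zero.

## 4 Related Work

**Consistency Models and Flow Maps.** AYF [1] proves that an imperfect consistency model can deteriorate as sampling steps are added. Multistep error bounds appear in [9, 10]. These results take the accuracy of the model as given, whereas we bound the size needed to reach that accuracy.

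**Approximation of Flow Maps.** The closest work we know is by Gao et al. [6]. For Gaussian mixtures, they derive an exponentially large Grönwall bound for the flow and compare it with a Lipschitz budget for the student. They point out that this comparison is not an approximation lower bound. Theorem 3.1 is such a lower bound, for autoguided teachers. We know of no earlier separation between a teacher's flow map and its consistency function.

**Guidance.** Chidambaram et al. [11] analyze how guidance moves samples toward, and with inexact scores past, the boundary of the support. It is observed in [12] that guidance can turn the stretching of a denoising step into contraction.

**Tools.** Counting oscillations to bound network size is due to Telgarsky [7], and [8] links it to chaotic dynamics. The register and its distortion estimate are modeled on Smale's solenoid [14]. Differences of log-sum-exp functions are known to be universal approximators [13]. Lemma B.2 is a version with control of derivatives and slopes, obtained from Bernstein polynomials [15].

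## 5 Conclusions

An autoguided teacher can be small, sample its data exactly, and have a linear consistency function, while its flow map needs a nearly maximal exponential complexity. Hence no guarantee for flow map distillation with shallow students of polynomial size can follow from these three properties alone. Whether the two tasks can be separated for an exact unguided teacher remains open.

# Appendix

## A Limitations

The two models are built adversarially, the bounds are asymptotic, and the data lie in a proper subspace. We do not claim that this mechanism causes the FID gap in [1]. A student that ignores the excursion can still produce perfect samples. Finally, we choose the weak model freely, so the theorem does not cover classifier-free guidance, where the weak distribution is a mixture containing the main one.

## B Proofs and Theoretical Details

Constants may depend on $\lambda$, $\delta$ and the fixed objects chosen below, but not on $R$. The notation $o(1)$ refers to $R\to\infty$ and is uniform over the inputs, times and periods considered. We write $\Lambda(\ell)=\sum_l\log\cosh\ell_l$, and $\tanh$ acts on each real coordinate.

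### B.1 Coordinates

Put $\alpha=(1-t)/t$, $u=x/t$, $\tau=\alpha^2/2$ and $h=\alpha u$. By Bayes' rule,
$$D_\mu=\nabla_h\log\int e^{\langle h,a\rangle-\tau|a|^2}\mu(\mathrm da).$$
With $D=\lambda D_\mu-(\lambda-1)D_\nu$, the teacher's ODE becomes
$$\frac{\mathrm du}{\mathrm d\alpha}=D,\qquad\text{equivalently}\qquad\frac{\mathrm dh}{\mathrm d\tau}=\frac h{2\tau}+D.\tag{1}$$
The $h$-derivatives of $D_\mu$ are posterior cumulants. So for atoms of norm $O(R)$,
$$\nabla_h^kD=O(R^{k+1})\quad\text{uniformly in }(h,\tau).\tag{2}$$

### B.2 Two Building Blocks

Write $\xi=(z,\zeta)\in\mathbb C^2=\mathbb R^4$, with $\xi_1=\operatorname{Re}z$ and $\theta=\arg z$. Let
$$\mathcal T=\{\tfrac34\le|z|\le\tfrac54,\ |\zeta|\le\tfrac14\}.$$

**Lemma B.1.** *There are smooth $V_1,\dots,V_6$ on $\mathbb R^4$ whose time-one gradient flows compose to a map $G$ sending $\mathcal T$ into its interior. In the coordinates $(\theta,|z|,\zeta)$, the first and second derivatives of $G$ on $\mathcal T$ are within $1/100$, in operator norm, of those of $(\theta,|z|,\zeta)\mapsto(4\theta,1,0)$.*

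*Proof.* Let $q$ be smooth and compactly supported, with $q(z)=(z/|z|)^2$ for $\frac12\le|z|\le2$. For small $\eta>0$, take
$$V_1=(\log\eta)|\zeta|^2,\qquad V_2=\eta\langle\zeta,q(z)\rangle,\qquad V_3=\tfrac12(\log\eta)(|z|^2-|\zeta|^2).$$
The first flow sends $\zeta$ to $\eta^2\zeta$. Write the second component as $\eta\tilde\zeta$ during the second flow. That flow is then
$$z'=\eta^2\,\nabla q(z)^{\top}\tilde\zeta,\qquad\tilde\zeta'=q(z),\qquad\tilde\zeta(0)=\eta\zeta.$$
After the third flow, the state is $(\eta z(1),\tilde\zeta(1))$. This expression is smooth in $(z,\zeta,\eta)$, including at $\eta=0$. It therefore tends to $(0,q(z))$ locally in $C^2$.

Define $V_4,V_5,V_6$ by exchanging $z$ and $\zeta$. The full composition tends to $(q(q(z)),0)$, which equals $(e^{4i\theta},0)$ near $\mathcal T$. Fix $\eta$ small enough. ∎

Let $n$ be a large integer, and set
$$N=n^{16},\qquad N'=\Big\lceil\frac{\lambda N}{\lambda-1}\Big\rceil+1,\qquad c=(\lambda-1)N'-\lambda N\in[\lambda-1,\,2\lambda-2].$$
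Call $F:\mathbb R^r\to\mathbb R$ *tame* if $F(\ell)=\hat F(\tanh\ell)$, where the $k$-th derivatives of $\hat F$ on $[-1,1]^r$ are $O(n^k)$ for $0\le k\le4$.

**Lemma B.2.** *For fixed $r$ and tame $F$, there are positive combinations $Z,Z'$ of the exponentials $e^{\langle k,\ell\rangle}$, with $k\in\mathbb Z^r$ and $|k|_\infty\le N'$, such that*
$$\lambda\log Z-(\lambda-1)\log Z'=F-c\Lambda+\mathrm{err}.$$
*The derivatives of $\mathrm{err}$ of orders 1, 2 and 3 are $O(1/n)$ on all of $\mathbb R^r$.*

*Proof.* Let $H=e^{\hat F/\lambda}$ and $Z'=\prod_l(2\cosh\ell_l)^{N'}$. Let $Z=\sum H(k/N)e^{\langle k,\ell\rangle}$, where the sum runs over all $r\times N$ sign matrices and $k$ is the vector of row sums. Then
$$Z=(B_NH)(\tanh\ell)\,\prod_l(2\cosh\ell_l)^N,$$
where $B_N$ is the tensor Bernstein operator on $[-1,1]^r$. Up to a constant, $\mathrm{err}=\lambda\log(B_NH/H)\circ\tanh$.

By the usual formula for derivatives of Bernstein polynomials, a derivative of $B_NH$ of order at most 3 is $1+O(1/N)$ times the expectation of the corresponding difference quotient of $H$. The step is $2/N$, and the base point is at expected distance $O(N^{-1/2})$ from the argument. Hence $\|B_NH-H\|_{C^3}=O(n^4N^{-1/2})=O(n^{-4})$. Since $\|1/H\|_{C^3}=O(n^3)$, we get $\|B_NH/H-1\|_{C^3}=O(1/n)$. ∎

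### B.3 The Main and Weak Models

**Scales.** Choose $J$ with $2(J+1)/(J+35)>\max(2-\delta,\frac74)$. Put
$$n=\lfloor R^{2/(J+35)}\rfloor,\qquad K=n^{J+1},\qquad\kappa=\lceil\log n\rceil.$$
Then $K\ge\max(R^{2-\delta},R^{7/4})$ and $R\sim n^{17}\sqrt K$. Let $K_j=\kappa n^j$ for $1\le j\le J$, and $K_{J+1}=K$. For $1\le j\le J+1$, define
$$E_j=(n\kappa^2)^{J+1-j},\qquad A_j=\sqrt{E_j/K_j},\qquad P_j=E_j/A_j=K_jA_j.$$
Write $A=A_{J+1}=K^{-1/2}$. We will use
$$nE_{j+1}=E_j/\kappa^2,\qquad A_j\ge n\sqrt\kappa\,A_{j+1},\qquad\sqrt K\le P_j\le\kappa^{J+1}\sqrt K.\tag{3}$$

Let $m=2J+5$, and write
$$h=(h_0,\bar h),\qquad\bar h=(A_1w_1,\dots,A_Jw_J,A\xi).$$
Here $h_0$ is the padding coordinate, $w_j\in\mathbb C$ is wheel $j$, and the register $\xi\in\mathbb R^4$ is block $J+1$. The subscript $*$ marks the output coordinate, $h_*=A\xi_1$.

**Clock.** The target of wheel $j$ is a smooth, compactly supported function $\psi_j$ with $|\psi_j|\le1$. It is obtained, using fixed cutoffs, from
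$$\psi_1(\tau)=e^{in\tau}\ \ (|\tau|\le10),\qquad\psi_j(w_{j-1})=\Big(\frac{w_{j-1}}{|w_{j-1}|}\Big)^n\ \ (\tfrac12\le|w_{j-1}|\le2).$$
For $j\le J$, let $F_j=c\Lambda(w_j)-c\Lambda(w_j-\psi_j)$. This is tame, because for real $w,\psi$,
$$\log\cosh(w-\psi)-\log\cosh w=\log(\cosh\psi-\sinh\psi\tanh w).$$

Let the *tube* be the set where $|\tau|<10$ and $|w_j-\psi_j|<\frac14$ for all $j$. By induction, $|\psi_j|=1$ there. On the tube, define the *phase* $\varphi$ by
$$\Theta_0=\tau,\qquad\Theta_j=n\Theta_{j-1}+\operatorname{Arg}(w_j/\psi_j),\qquad\varphi=n\Theta_J.$$
Then $\varphi=K\tau+O(K/n)$, and locally $\varphi=n\arg w_J+\text{const}$.

**Register.** Let $M$ be an integer depending only on $\lambda$, fixed in B.6. Put $W(\varphi,\xi)=\sum_{i=1}^6\beta_i(\varphi)V_i(\xi)$. The $\beta_i\ge0$ are smooth, $(1/M)$-periodic bumps of integral one per period, with disjoint supports arranged in order inside $(0,1/M)$. The period map of $\mathrm d\xi/\mathrm d\varphi=\nabla_\xi W$ is $G$.

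Let $\chi(\xi)$ be a smooth, compactly supported cutoff. It equals one on a ball whose interior contains $\{|\xi|\le3\}$ and all one-period trajectories from $\mathcal T$. Define
$$U(\varphi,\xi)=\begin{cases}0,&\varphi\le2K,\\ \chi\,(\gamma_1c\Lambda(\xi)+\gamma_2\xi_1),&2K\le\varphi\le2K+1,\\ \chi\,(c\Lambda(\xi)+W),&2K+1\le\varphi\le3K,\\ (1-\gamma_3)\,\chi\, c\Lambda(\xi)+2c\,\gamma_3\tanh^2\xi_1,&\varphi\ge3K.\end{cases}$$
The $\gamma_i(\varphi)$ are translates of fixed smooth functions, chosen so that $U$ is smooth:

- $\gamma_1$ rises from 0 to 1 inside $(2K,2K+\frac12)$;
- $\gamma_2\ge0$ is a bump of integral one inside $(2K+\frac12,2K+1)$;
- $\gamma_3$ rises from 0 to 1 inside $(3K,3K+1)$.

Let $F_{J+1}(\tau,w,\xi)$ be $U(\varphi,\xi)$ times fixed cutoffs in $\tau$ and in each $w_j-\psi_j$. Their product is supported in the tube, and equals one when $\tau\in[0,9]$ and all $|w_j-\psi_j|\le\frac18$. The derivatives of $U$ are bounded, so $F_{J+1}$ is tame.

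**Readout.** With $\epsilon=1/(10\lambda)$, put
$$Z_{\rm out}=1+e^{\epsilon R^2(\tau-4)}\cosh(\epsilon Rh_*)+e^{\epsilon R^2(2\tau-12)}.$$

**Atoms.** Apply Lemma B.2 to each $F_j$, whose arguments are linear in $(\bar h,\tau)$, to get $Z_j,Z_j'$. Set
$$Z=Z_{\rm out}\prod_{j=1}^{J+1}Z_j^{E_j},\qquad Z'=\prod_{j=1}^{J+1}(Z_j')^{E_j}.$$
After collecting terms, each is a positive combination of $R^{O(1)}$ exponentials $e^{\langle\bar h,a\rangle+b\tau}$. The factors other than $Z_{\rm out}$ contribute $O(N\max_jP_j)=o(R)$ to $|a|$ and $O(NE_1)=o(R^2)$ to $|b|$. The factor $Z_{\rm out}$ contributes at most $R/10$ to $|a|$, and between $0$ and $R^2/5$ to $b$.

For each term of $Z$, give $\mu$ the two atoms $(\pm a_0,a)$, where $a_0=\sqrt{R^2-b-|a|^2}$. Their masses are equal and proportional to the coefficient of the term. Define $\nu$ from $Z'$ in the same way, using
$$a_0'=\sqrt{\Gamma^2R^2-b-|a|^2},\qquad\Gamma=\frac{2\lambda}{\lambda-1}.$$
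All atoms have norm $O(R)$.

**The guided field.** An atom of $\mu$ has squared norm $R^2-b$, and similarly for $\nu$. So at $h_0=0$, the $\bar h$-components of $D$ form the gradient of $\lambda\log Z-(\lambda-1)\log Z'$. Call $h_0$ *negligible* if $|h_0|\le\exp(-R^{1/3})$. In that case, (2), (3) and Lemma B.2 give
$$D_{w_j}=P_j\big[-c\tanh(w_j-\psi_j)+O(\kappa^{-2})\big],\tag{4}$$
$$D_\xi=\sqrt K\,\big[\nabla_\xi F_{J+1}-c\tanh\xi+O(1/n)\big]+\lambda\,(\partial_*\log Z_{\rm out})\,e_1.\tag{5}$$
The error in (4) includes the terms $j+1$ and $J+1$, which contribute $O(nE_{j+1}/A_j)$.

Apart from the readout term, each coordinate $l$ of block $j$ therefore satisfies
$$|D_l|\le CP_j,\qquad D_l\operatorname{sign}(h_l)\le-P_j/C\quad\text{when }|h_l|\ge CA_j.\tag{6}$$

The padding component of $D_\mu$ is a posterior average of $a_0\tanh(a_0h_0)$, and likewise for $\nu$. We have $a_0\le1.1R\le0.9\,\Gamma R\le a_0'$. Hence, for all $(h,\tau)$,
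$$D_0\operatorname{sign}(h_0)\le(1.1-1.8)\lambda R\tanh(1.1R|h_0|)\le-\tfrac R2\tanh(R|h_0|).\tag{7}$$
Also, $D_0$ is odd in $h_0$.

### B.4 Proof of Theorem 3.1(a)

Fix a large $R$ and any trajectory, and let $\alpha\to\infty$. By (1) and (7), $u_0$ decays exponentially in $\alpha$, so $h_0$ is eventually negligible.

From then on, (5) gives $|D_*|\le R/5$, and so eventually $|h_*|=\alpha|u_*|\le R\tau/2$. The middle term of $Z_{\rm out}$, divided by the last, is then at most $e^{-\epsilon R^2(\tau/2-8)}$. The readout force therefore tends to zero.

By (6), each remaining $|u_l|$ eventually decreases whenever $\alpha|u_l|\ge CA_j$. Thus $u$ stays bounded, and $x_s=su\to0$. ∎

### B.5 The Clock Keeps Time

Fix $t\in[\frac12,1]$. Trajectories start at $\alpha_{\rm in}=(1-t)/t\in[0,1]$ from $u\sim\mathcal N(0,I)$. Choose a constant $B$ such that
$$\mathcal Q=\{|u|_\infty\le B,\ |u_0|\ge1/B\}$$
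has probability at least $0.9$. Let $\alpha_1=\alpha_{\rm in}+R^{-1/2}$ and $\tau_1=\alpha_1^2/2$.

**Lemma B.3.** *Every trajectory starting in $\mathcal Q$ has the following properties.*

1. *$h_0$ is negligible for $\alpha\ge\alpha_1$, and $|h_0|\ge\exp(-CR^{3/2})$ at $\alpha_1$.*
2. *The middle term of $Z_{\rm out}$ is at most $e^{-\epsilon R^2/4}$ for $\tau\in[\tau_1,\frac72]$.*
3. *For $\tau\in[1,8]$, all $w_j-\psi_j=o(1)$, and $\mathrm d\varphi/\mathrm d\tau=(1+o(1))K$.*
4. *$\xi=o(1)$ when $\varphi=2K$.*

*Proof.* **Property 1.** For $\alpha\ge\alpha_{\rm in}+\frac12R^{-1/2}$ we have $R\alpha\ge1$. Then (7) and $|u_0|\le B$ give $\mathrm d|u_0|/\mathrm d\alpha\le-R|u_0|/C$, which proves the upper bound. The lower bound follows from $|D_0|\le CR^2|h_0|$.

**Property 2.** At $\alpha_1$ we have $|u|=O(\sqrt R)$. The stated bound holds while $|h_*|\le R/4$ and $\tau\le\frac72$. During that time $D_*=O(\sqrt K)$, so $h_*=o(R)$ and the threshold $R/4$ is never reached.

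**Property 3.** We first show that the wheels become bounded. The same argument applies to $\xi$ for $\tau\le\frac72$.

Consider coordinate $l$ of block $j$ at a time $\alpha\in[\alpha_1,4]$. Let $\alpha'$ be the last time in $[\alpha_1,\alpha]$ with $\alpha'|u_l|\le CA_j$, or $\alpha_1$ if there is none. By (6),
$$|u_l(\alpha)|\le|u_l(\alpha')|\le O(\sqrt R)+C\min(A_j/\alpha',\,P_j\alpha')\le O(\sqrt R)+\frac{CP_j}{\sqrt{K_j}}=o(P_j).$$
So $|w_j|=o(K_j)$. For $\tau\ge0.6$, the drift $w_j/(2\tau)$ is then dominated by the inward velocity $K_j/C$ from (6). Hence $w_j=O(1)$ for $\tau\in[0.7,8]$.

On this range put $y_j=w_j-\psi_j$, and let primes denote $\mathrm d/\mathrm d\tau$. By (1) and (4),
$$w_j'=-c\kappa n^j\tanh y_j+o(n^j).$$
Suppose that $|\psi_j|=1$ and $\psi_j'=in^j\psi_j+o(n^j)$, as holds for $j=1$. Then
$$y_j'=-c\kappa n^j\tanh y_j-in^j\psi_j+o(n^j),$$
so $y_j=O(1/\kappa)$ after a time $o(1)$. From then on, $\tilde y=c\kappa y_j+i\psi_j$ satisfies
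$$\tilde y'=-c\kappa n^j\,(\tilde y+o(1)).$$
After a further time $o(1)$, we have $\tilde y=o(1)$ and hence $w_j'=in^j\psi_j+o(n^j)$. Thus $(\arg w_j)'=(1+o(1))n^j$, which gives the hypothesis for $j+1$. The induction is complete before $\tau=1$, and the case $j=J$ gives the speed of $\varphi$.

**Property 4.** Until $\varphi=2K$ we have $F_{J+1}=0$. So $\xi'=K(-c\tanh\xi+o(1))$ from $\tau=0.7$ until that time, which is $\tau=2+o(1)$. ∎

Next we pass to the fast time $\sigma=K\tau$ and the state
$$X=(\xi,\tilde X),\qquad\tilde X=\big(R^{-10}\log|h_0|,\ A_1w_1/A,\ \dots,\ A_Jw_J/A\big).$$
The sign of $h_0$ is constant along a trajectory. Write (1) as $\mathrm dX/\mathrm d\sigma=\Phi(X,\sigma)$.

**Lemma B.4.** *Along trajectories from $\mathcal Q$, for $\tau\in[\tau_1,\frac72]$, the first and second derivatives of $\Phi_\xi$ with respect to $\xi$ are within $o(1)$ of those of $\nabla_\xi(F_{J+1}-c\Lambda(\xi))$. All other first and second $X$-derivatives of $\Phi$ are $o(1)$. On the tube, $\nabla_X\varphi=o(1)$.*

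*Proof.* Since $A^2K=1$, the components of $\Phi$ other than the padding one are, at $h_0=0$,
$$\frac X{2\sigma}+\nabla_X\big(\lambda\log Z-(\lambda-1)\log Z'\big).$$
We bound the contributions in turn.

- *Drift.* We have $1/(2\sigma)\le R/K=o(1)$.
- *Terms $j\le J$.* For $j\ge2$, (3) gives $n/A_{j-1}\le1/A_j$. So the $X$-derivatives of order $k\in\{2,3\}$ of term $j$ are $O(E_j(A/A_j)^k)=O(K_j/K)=o(1)$.
- *Term $J+1$.* Each derivative in a wheel coordinate gains a factor $O(nA/A_J)=O(\kappa^{-1/2})$. The same factor bounds $\nabla_X\varphi$.
- *Readout.* Its derivatives are exponentially small, by Lemma B.3(2).
- *Dependence on $h_0$.* By (2), moving $h_0$ from zero to its actual value changes these derivatives by at most $R^{O(1)}|h_0|=o(1)$. A derivative in the padding coordinate of $X$ is $R^{10}h_0\partial_{h_0}$, so it also carries a factor $h_0$.

Finally, the padding component of $\Phi$ is $R^{-10}\big(1/(2\sigma)+D_0/(Kh_0)\big)$. By (2) and oddness, $D_0/h_0$ has first and second $h$-derivatives $O(R^4)$. So the $X$-derivatives of this component are $o(1)$ as well. ∎

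### B.6 Proof of Theorem 3.1(b)

When $\xi\in\mathcal T$, we write the state as $X=(\theta,Y)$, with $Y=(|z|,\zeta,\tilde X)$.

**Step 1: entering the periodic stage.** Let $\mathcal C\subset\mathcal Q$ be a cube of diameter $\rho=e^{-3C_0K}$, where $C_0\ge1$ is specified next. Let $\sigma_0$ be the time at which the trajectory from its center has phase $2K+1$. Let $X_0(u)$ be the state at time $\sigma_0$ of the trajectory from $u$. We claim that on $\mathcal C$,
$$\|\nabla X_0\|,\ \ \|(\nabla X_0)^{-1}\|,\ \ \|\nabla^2X_0\|\ \le\ e^{C_0K},\tag{8}$$
where $C_0$ depends only on $\lambda$, and in particular not on $M$.

Stop when some trajectory from $\mathcal C$ first reaches phase $2K+2$. Up to that time, apply Grönwall's inequality to the first and second variational equations on three stretches.

- On $[\alpha_{\rm in},\alpha_1]$, (2) gives bounds $\exp(O(R^{3/2}))=e^{o(K)}$. By Lemma B.3(1), the change of variables from $u$ to $X$ obeys the same bounds.
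- From then until phase $2K$, at most $3K$ units of fast time pass. By Lemma B.4, $\|\nabla\Phi\|\le c+o(1)\le2\lambda$ and $\nabla^2\Phi=O(1)$.
- The remaining fast time is $O(1)$, and the derivatives of $\Phi$ are bounded.

This gives bounds of the form (8) up to the stopping time. All trajectories from $\mathcal C$, and their phases, thus stay within $o(1)$ of each other. So $\sigma_0$ precedes the stopping time.

By Lemma B.3 and the second line in the definition of $U$, we have $\xi=(1,0,0,0)+o(1)$ at $\sigma_0$. After enlarging $C_0$ by an absolute factor, (8) holds in the coordinates $(\theta,Y)$. We now fix
$$M=\lceil10C_0\rceil,\qquad k=M(K-1).$$

Choose a unit vector $e$ that $\nabla X_0$, at the center of $\mathcal C$, maps to the positive $\theta$-direction. Take any chord of $\mathcal C$ parallel to $e$. From now on, primes denote derivatives along this chord. By (8) and the choice of $\rho$,
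$$\theta_0'\ge\tfrac12e^{-C_0K},\qquad|Y_0'|\le\theta_0',\qquad|X_0''|\le4e^{3C_0K}(\theta_0')^2.\tag{9}$$

**Step 2: expansion with little distortion.** Fix a point $p$ of the chord at distance more than $\rho^3$ from its ends. For $1\le i\le k$, let $\sigma_i$ be the time at which the trajectory from $p$ has phase $2K+1+i/M$. Let $X_i=(\theta_i,Y_i)$ be the state at time $\sigma_i$, as a function on the chord, with $\theta_i$ lifted continuously to $\mathbb R$. Let $I_0$ be the chord, and put
$$I_{i+1}=\{p'\in I_i:\ |\theta_{i+1}(p')-\theta_{i+1}(p)|\le\pi\}.$$
We show by induction that $I_i$ is an interval on which the register lies in $\mathcal T$ at time $\sigma_i$, and on which $\theta_i'>0$ and $|Y_i'|\le\theta_i'$.

Assume this for $i$. The curve $X_i(I_i)$ has bounded length and $\nabla_X\varphi=o(1)$. So all its points have phase $2K+1+i/M+o(1)$. By Lemma B.3(3), their phases advance at speed $1+o(1)$, and $\sigma_{i+1}-\sigma_i=1/M+o(1)$.

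By (5), the register therefore follows one period of $\nabla_\xi W$ up to $o(1)$, and it returns to $\mathcal T$. By Lemma B.4 and the variational equations, the first two derivatives of the flow from $\sigma_i$ to $\sigma_{i+1}$ are within $o(1)$ of those of $G\times\mathrm{id}$. These comparisons involve a single period, so their errors do not accumulate with $i$.

By Lemma B.1, the Jacobian of this flow is within $1/50$ of $\operatorname{diag}(4,0,I)$, and its second derivative has norm at most $1/50$. Since $|X_i'|^2\le2(\theta_i')^2$, on $I_i$ we get
$$\theta_{i+1}'\ge3\theta_i',\qquad|Y_{i+1}'|\le2\theta_i'\le\theta_{i+1}',\qquad|X_{i+1}''|\le4.02\,|X_i''|+0.04\,(\theta_i')^2.$$
This closes the induction.

The ratio $Q_i=|X_i''|/(\theta_i')^2$ satisfies $Q_{i+1}\le Q_i/2+1/200$. By (9) and the choice of $M$,
$$Q_k\le\tfrac1{50}\ \text{ on }I_k,\qquad|I_k|\le4\pi\,3^{-k}e^{C_0K}\le\rho^3.$$

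An endpoint of $I_k$ is therefore not an end of the chord. So it satisfies $|\theta_i-\theta_i(p)|=\pi$ for some $i\le k$. If $i<k$, this difference would be at least $3\pi$ at the next step, which is impossible. Hence $\theta_k$ sweeps exactly $2\pi$ on the interval $I(p):=I_k$, which has $p$ in its interior.

Since $|\mathrm d\log\theta_k'/\mathrm d\theta_k|\le Q_k$, the derivative $\theta_k'$ varies on $I(p)$ by a factor of at most $e^{2\pi/50}<\frac43$. Each of the sets $\{\cos\theta_k\ge\frac12\}$ and $\{\cos\theta_k\le-\frac12\}$ covers a third of the circle. So each occupies at least a quarter of $I(p)$.

**Step 3: readout.** Consider a point of $I(p)$ with $\pm\cos\theta_k\ge\frac12$. At time $\sigma_k$ it has phase $3K+o(1)$ and $\pm\xi_1\ge\frac38$.

Until phase $3K+1$, the register follows, up to $o(1)$, a flow in which $|\xi_2|,|\xi_3|,|\xi_4|$ do not increase and
$$\frac{\mathrm d\xi_1}{\mathrm d\varphi}=\gamma_3(\varphi)\,c\tanh\xi_1\,\big(4\operatorname{sech}^2\xi_1-1\big).$$
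This flow keeps $\pm\xi_1$ in $[\frac38,2]$. After phase $3K+1$ we have $\gamma_3=1$. At $\pm\xi_1=\frac14$, the displayed force then points outward and dominates the error in (5). The drift and the readout also point outward. So $\pm h_*\ge A/4$ until $\tau=8$.

For $\tau\in[4,8]$, the middle term of $Z_{\rm out}$ is the largest of the three. Since $RA\to\infty$,
$$\pm\frac{\mathrm dh_*}{\mathrm d\tau}\ge\frac{\lambda\epsilon R}3\tanh\frac{\epsilon RA}4-O(\sqrt K)\ge\frac R{40}.$$
The range $s\in[\frac15,\frac14]$ corresponds to $\tau\in[\frac92,8]$, where we get $\pm h_*\ge R/80$. Since $x_s=s^2h/(1-s)$,
$$\pm f_*(x,t,s)\ge R/1600.\tag{10}$$

**Step 4: comparison with the student.** Let $g$ have complexity at most $S=\exp(R^{2-\delta})\le e^K$, and consider $g_*(tu)$ along a chord.

If $g$ is $S$-Lipschitz, this function varies by at most $S\rho^3\le1$ on every $I(p)$. In the piecewise affine case, at most $2S$ points cut the chord into intervals on which it is nonnegative or nonpositive. Discard all $p$ within $\rho^3$ of these points or of the ends of the chord. Over all chords, the discarded points form a fraction $O(S\rho^2)=o(1)$ of $\mathcal C$.

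For each remaining $p$, either $g_*\le1$ throughout $I(p)$ or $g_*\ge-1$ throughout $I(p)$. By Step 2 and (10), the error is at least $R/1600-1\ge R/2000$ on at least a quarter of $I(p)$.

Any compact set of remaining points on a chord is covered by the interiors of finitely many $I(p)$. A minimal subcover covers each point at most twice. By Fubini's theorem, the error is therefore at least $R/2000$ on a fraction at least $\frac18-o(1)$ of $\mathcal C$.

Finally, tile all but $o(1)$ of $\mathcal Q$ by such cubes. On each, the Gaussian density is constant up to a factor $1+o(1)$. The probability of a large error is thus at least $0.9/8-o(1)\ge1/10$. ∎

### B.7 Proof of Proposition 3.3

Let $T$ be the flow of $\mathrm du/\mathrm d\alpha=D$ between the two times, and let $\Delta=T-\mathrm{id}$. Then $f(x,t,s)=s(u+\Delta(u))$ with $u=x/t\sim\mathcal N(0,I)$. Also $|\Delta|\le H:=2\max(1,\lambda)R/s$.

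Take $Q=[-b,b]^m$ with $b=C(m)H/\eta$. By Chebyshev's inequality, replacing $\Delta$ by zero outside $Q$ costs at most $\eta/3$ in $L^2$. Inside $Q$, let $\bar\Delta$ be the average of $\Delta$ on each cell of a grid of side $\ell$. The $L^1$ Poincaré inequality gives
$$\int_Q|\Delta-\bar\Delta|^2\le C(m)\,H\ell\int_Q\big(1+\|\nabla T\|\big).\tag{11}$$

If $0\le\lambda\le1$, then $\nabla_uD$ is a nonnegative combination of covariance matrices. So all singular values of $\nabla T$ are at least one, and $\|\nabla T\|\le\det\nabla T$. Since $T$ is injective,
$$\int_Q\|\nabla T\|\le\operatorname{vol}T(Q)\le(2b+2H)^m.$$
If $\lambda>1$, Grönwall's inequality gives $\|\nabla T\|\le\exp(\lambda R^2/s^2)$ instead.

In both cases choose $\ell$ so that (11) is at most $\eta^2/9$. The Gaussian density is at most one, so this costs at most $\eta/3$.

The indicator of a cell $\prod_i[a_i,b_i]$ is the bounded pointwise limit, as $\omega\to\infty$, of
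$$\Big(1-\omega\sum_i\big[(a_i-u_i)_++(u_i-b_i)_+\big]\Big)_+.$$
So two hidden layers of width $O(m(2b/\ell)^m)$ approximate $\bar\Delta$ to error $\eta/3$. The linear part needs $2m$ more units per layer. Substituting the values of $b$ and $\ell$ gives both bounds. ∎
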